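\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb P}\newcommand{\EE}{\mathbb E}\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}\newcommand{\e}{{\rm e}}\newcommand{\dd}{{\rm d}}
\newcommand{\ve}{\varepsilon}\newcommand{\al}{\alpha_\ve}\newcommand{\be}{\beta_\ve}
\newcommand{\Gb}{\overline G}\newcommand{\cT}{\mathcal T}\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}\newcommand{\cW}{\mathcal W}\newcommand{\cF}{\mathcal F}
\allowdisplaybreaks

\title{Exact waiting-time asymptotics for a many-server queue\\ with multi-timescale input, with an application to staffing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
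\maketitle

\begin{abstract}
We consider a first-come-first-served queue with $s_n$ servers, fed by the overdispersed stream $t\mapsto A(\psi_nB(\varphi_nt))$ of Heemskerk and Mandjes. Here $A$ is a Poisson process, $B$ is an increasing L\'evy process, $\varphi_n\psi_n=n$ and $\varphi_n\to\infty$. For fixed $w>0$, and load bounded away from $0$ and $1$, we find the exact asymptotics of the probability that the stationary virtual waiting time exceeds $w$. The service times may have any bounded, positive density with finite variance. The jumps of $B$ are assumed non-lattice, and its moment generating function has as its domain an open set containing the origin. A single formula covers the fast, balanced and slow regimes, as well as the M/G/$s$ queue. The main step is to prove that a long wait builds up in one congestion period, before which the system behaves as an infinite-server queue. It follows that in the fast regime overdispersion can be neglected if and only if $n\psi_n\to0$. For bounded $\psi_n$ and large $n$, the formula gives the minimal staffing level to within one server.
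\end{abstract}

\section{Introduction, notation, literature}

Let $A(\cdot)$ be a unit-rate Poisson process and $B(\cdot)$ an independent increasing L\'evy process, both indexed by $\RR$. Put
\[\beta(\vartheta):=\log\EE\,\e^{\vartheta B(1)},\qquad b:=\beta'(0).\]
Take sequences with $\varphi_n\psi_n=n$ and $\varphi_n\to\infty$, and let customers arrive according to $t\mapsto A(\psi_nB(\varphi_nt))$. This is the overdispersed stream of \cite{HM}. We also allow $\psi_n=0$, $\varphi_n=\infty$, which stands for Poisson arrivals at rate $nb$. The customers are served in order of arrival by $s_n$ servers. Their service times are independent copies of a random variable $S$ with tail $\Gb$, and are independent of the arrivals.

Let $V_n$ be the stationary virtual waiting time, that is, the time from $0$ until a server is free if later arrivals are ignored. We want to know
\[\xi_n(w):=\PP(V_n>w)\]
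up to a factor $1+o(1)$, a relation denoted by $\sim$. The following is assumed throughout.

\begin{assumption}\label{ass}
{\rm(i)} The set on which $\beta$ is finite is $(-\infty,\vartheta_{\max})$ for some $\vartheta_{\max}\in(0,\infty]$, and the L\'evy measure of $B$ is not concentrated on any lattice $c\mathbb Z$.
{\rm(ii)} $S$ has mean $1$, finite variance, and a density $g$ that is bounded and positive on $(0,\infty)$.
{\rm(iii)} $w>0$ is fixed, and $u_n:=s_n/n$ stays in a compact set $\mathcal U\subset(b,\infty)$.
\end{assumption}

Thus $B$ may be a Gamma process, and $S$ may be phase-type or lognormal, or have a power tail.

\subsubsection*{Effect of finitely many servers}
The arrival count of \cite{HM} and the infinite-server occupancy of \cite{HM2} have explicit moment generating functions. No such expression is available for $V_n$. A customer who waits also leaves later, and so contributes to later congestion. A long wait could therefore be the outcome of several congestion periods, each helping to cause the next.

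We show that such histories are negligible. The relevant scenario is that the system acts as an infinite-server queue until it fills up at some time $-T$, after which all servers stay busy until $w$. Let $X^\infty$ be the infinite-server occupancy at $-T$. Let $U^\infty$ be the number of arrivals in $(-T,0]$, minus the number of services that the $X^\infty$ occupied servers would complete in $(-T,w]$ if kept busy. The scenario is then $\{X^\infty=s_n,\ U^\infty\geqslant0\}$. The vector $(U^\infty,X^\infty)$ is compound Poisson, and its transform is explicit.

\subsubsection*{Exact asymptotics, contributions}
To treat all timescales together, set
\[\ve_n:=\frac1{1+\psi_n},\qquad m=m_n:=\ve_nn=\Big(\frac1n+\frac1{\varphi_n}\Big)^{-1}\to\infty .\]
The fast regime of \cite{HM} has $\ve_n\to1$ and $m\sim n$. The slow regime has $\ve_n\to0$ and $m\sim\varphi_n$. For $\ve\in[0,1]$ define
\[\al(x):=\frac{\e^{\ve x}-1}{\ve},\qquad \be(y):=\frac{\beta((1-\ve)y)}{1-\ve},\]
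with $\alpha_0(x)=x$ and $\beta_1(y)=by$. With $S_1,S_2,\ldots$ independent copies of $S$, let $R(r):=\#\{j\geqslant0:S_1+\dots+S_j\leqslant r\}$, so that $R(r)=0$ for $r<0$. For $T\geqslant0$, $u>b$ and $p=(\tau,\nu)\in\RR^2$ put
\begin{gather}
f(t):=\EE\,\al\big(\nu-\tau R(w-t)\big),\qquad
y(t):=\begin{cases}\al(\tau),&-T<t\leqslant0,\\ \EE[f(t+S);\,t+S>-T],&t\leqslant-T,\end{cases}\label{fy}\\
k(T,p):=\int_{-\infty}^0\be(y(t))\,\dd t-u\nu,\qquad J(T):=-\min_pk(T,p)\quad(T>0).\label{kJ}
\end{gather}
For $(\ve,u)=(\ve_n,u_n)$ one has $mk(T,p)=\log\EE\exp(\ve\tau U^\infty+\ve\nu(X^\infty-s_n))$. With $\Sigma$ the Hessian of $k(T,\cdot)$, define, at the minimizing $p$,
\begin{gather}
d(T):=\int_0^{\e^{\ve\tau}}\be'\big(\al(\tau)+xf(-T)\big)\,\dd x-\EE\,\be'\big(y(-T-S)\big),\label{d}\\
H(T):=\frac{\e^{\ve\tau}}{\al(\tau)}\cdot\frac{d(T)}{2\pi\sqrt{\det\Sigma}} .\label{H}
\end{gather}
We write $J_n,H_n$ for these functions at $(\ve_n,u_n)$. Our main result, Theorem~\ref{main}, says that under Assumption~\ref{ass}
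\[\xi_n(w)\sim\int_{T_0}^{T_1}H_n(T)\,\e^{-m_nJ_n(T)}\,\dd T\]
for every sufficiently wide fixed interval $[T_0,T_1]\subset(0,\infty)$. No condition is placed on $\psi_n$, and $J_n$ may have several minimizers or degenerate ones. The two thresholds for timescale separation found in \cite{HM} turn out to be necessary and sufficient for the queue as well (Corollary~\ref{sep}). If $g$ is smooth and the minimizer is unique and non-degenerate, the formula takes the shape known from \cite{HM}, with sublinear terms in the exponent (Corollary~\ref{sub}).

Two arguments exclude earlier congestion, and together they use both levels of the arrival process. First, replace the cumulative intensity, read backwards from time $0$, by its concave majorant. This can only lengthen the wait and does not raise the large-deviations cost, so the optimal intensity is non-decreasing in time. Second, the exponential twist can be adapted to any pattern of earlier congestion. The adaptation moves part of the twist backwards in time, to where a non-decreasing intensity is smaller. Such a pattern therefore cannot be cheaper.

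\subsubsection*{Literature and motivation}
The resampled Poisson model of \cite{HLM} was introduced to describe overdispersed demand. Exact asymptotics for arrival counts and infinite-server systems were obtained in \cite{HKM,HM,HM2}. The aim stated in \cite[Section 5]{HM} is to control the probability of excessive waiting. Staffing rules such as those in \cite{HMM,HHZZ} use the infinite-server system as a substitute for the queue itself. A limit for a multi-server queue with large batches is derived in \cite{DHP}.

For a fixed number of servers and $w\to\infty$, the waiting-time tail is studied in \cite{SS} for light tails and in \cite{FK} for heavy tails. For many servers and general service times, work has concentrated on loads close to one. Tail exponents and bounds in the Halfin--Whitt regime are given in \cite{GM,GG,Gol}, and logarithmic moderate deviations in \cite{Puh}. Bounds for every load, with polynomial decay, appear in \cite{LG}. At fixed load, \cite{BL} treats the loss system on the logarithmic scale. We know of no earlier exact asymptotics for $\xi_n(w)$ with general service times, even for Poisson input.

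Several ingredients come from earlier work. Treating the queue as an infinite-server system until it is full is a classical approximation; see \cite{THF}. Permanently busy servers are represented by renewal processes in \cite{GG}. The fluid equation in Lemma~\ref{past} is that of \cite{Reed}. Averaging over the faces of a concave majorant is standard in isotonic regression \cite{BBBB}. Twisting followed by a local normal approximation goes back to \cite{BR}, and is also the method of \cite{HM}.

\subsubsection*{Organization}
Section~\ref{S2} analyzes the twisting factors and Section~\ref{S3} the most likely path. Section~\ref{S4} derives the exact asymptotics. Section~\ref{S5} gives examples, Section~\ref{S6} the application to staffing, and Section~\ref{S7} concludes. Two appendices contain technical estimates. The letters $C$ and $c$ denote positive constants that may change from line to line.

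\section{Analysis of the twisting factors}\label{S2}

Write $(Pf)(t):=\EE f(t+S)$. Conditioning on $S_1$ gives
\begin{equation}\label{ren}(Pf)(t)=\al(\tau)+\e^{\ve\tau}f(t),\qquad t\leqslant w.\end{equation}
As $g$ is bounded, $r\mapsto\EE F(R(r))$ is locally Lipschitz on $[0,\infty)$ for every $F$ of at most exponential growth. Hence $f$ is locally Lipschitz on $(-\infty,w]$, and it equals $\al(\nu)$ on $(w,\infty)$. If $\tau>0$, then $f$ is strictly increasing on $(-\infty,w]$ and jumps up at $w$. On $(-\infty,-T]$ the function $y$ is Lipschitz, with $|y(t)|\leqslant C\Gb(-T-t)$.

Put $y_{\max}:=\vartheta_{\max}/(1-\ve)\in(0,\infty]$, and call $(T,p)$ \emph{regular} if $\sup y<y_{\max}$. At regular points, $k$ and its derivatives in $p$ are continuous in $(\ve,u,T,p)$ and locally Lipschitz in $T$. The equation $\nabla_pk=0$ reads
\begin{align}
u&=\int_{-\infty}^{-T}\be'(y(t))\big(\Gb(-T-t)+\ve y(t)\big)\,\dd t,\label{snu}\\
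T\e^{\ve\tau}\be'(\al(\tau))&=\int_{-\infty}^{-T}\be'(y(t))\,\EE\big[R\,\e^{\ve(\nu-\tau R)};\,t+S>-T\big]\,\dd t,\label{stau}
\end{align}
where $R=R(w-t-S)$.

\begin{lemma}\label{saddle}
For $T>0$, the function $k(T,\cdot)$ has a unique minimizer $p(T)$. It is regular, satisfies $\tau,\nu>0$, and $\Sigma$ is positive definite. Moreover, $p(T)$ is continuous in $(\ve,u,T)$, and locally Lipschitz in $T$ uniformly over $[0,1]\times\mathcal U$.
\end{lemma}

\begin{proof}
The function is convex, and lower semicontinuous by Fatou's lemma. Use $\al(x)\geqslant x$, $\be(y)\geqslant by$ and the stationary renewal identity $\int_0^\infty\Gb(r)\EE R(T+w-r)\dd r=T+w$. These give
\begin{equation}\label{lin}k(T,p)\geqslant-bw\tau-(u-b)\nu .\end{equation}
So $k\to\infty$ along rays with $\tau,\nu\leqslant0$. Along any other ray, $y\geqslant c\al(c|p|)$ on some interval, and $k$ grows superlinearly. Thus a minimizer $p$ exists.

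If it were not regular, the Lipschitz function $y$ would attain the value $y_{\max}<\infty$ on $(-\infty,-T]$. Since $\be$ blows up there, $\int\be'(y)y\,\dd t=\infty$. By convexity, the function $y$ belonging to $\lambda p$ is at most $\lambda y$ for $\lambda\in[0,1]$. Hence $(k(T,p)-k(T,\lambda p))/(1-\lambda)\to\infty$ as $\lambda\uparrow1$, a contradiction.

The Hessian is $\int(\be''(y)\nabla y\nabla y^\top+\be'(y)\nabla^2y)\dd t$. On $(-T,0]$ the function $y$ depends only on $\tau$, while $\partial_\nu y>0$ on $(-\infty,-T]$. So the first part is positive definite if $\ve<1$, and the second if $\ve>0$. Uniqueness follows, and the implicit function theorem gives the last claim.

As $k(T,0)=0$ and $\nabla_pk(T,0)\neq0$, the minimum is negative. Suppose $\tau\leqslant0$. Then \eqref{lin} forces $\nu>0$. The left side of \eqref{stau} is then at most $bT$ and the right side at least $b(T+w)$, which is impossible. So $\tau>0$. If $\nu\leqslant0$, the right side of \eqref{snu} is at most $b<u$. So $\nu>0$.
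\end{proof}

\begin{lemma}\label{deriv}
Let $(T,p)$ be regular with $T,\tau>0$, and let $d(T,p)$ be the right side of \eqref{d}. Then $d(T,p)>0$ and $\partial_Tk(T,p)=-f(-T)\,d(T,p)$. In particular,
\[J'(T)=f(-T)\,d(T)\quad\text{at }p=p(T),\]
and $J'$ is locally Lipschitz, uniformly over $[0,1]\times\mathcal U$.
\end{lemma}

\begin{proof}
Write $f_0:=f(-T)$. For $t<-T$ we have $\partial_Ty(t)=f_0\,g(-T-t)$, so
\[\partial_Tk=\be(\al(\tau))-\be(y(-T))+f_0\,\EE\be'(y(-T-S)).\]
By \eqref{ren}, $y(-T)=\al(\tau)+\e^{\ve\tau}f_0$, which gives the formula. Next, for $r>0$,
\[y(-T-r)=f_0\Gb(r)+\EE\big(f(S-r-T)-f_0\big)^+<f_0\Gb(r)+y(-T)-f_0 .\]
Since $\Gb(S)$ is uniform on $(0,1)$, we get
\[\EE\be'(y(-T-S))\leqslant\int_{\e^{\ve\tau}-1}^{\e^{\ve\tau}}\be'(\al(\tau)+xf_0)\,\dd x ,\]
with strict inequality if $\ve<1$. If $\ve>0$, the integral over $[0,\e^{\ve\tau}-1]$ is positive. Either way $d(T,p)>0$. The claims on $J$ follow from the envelope theorem and Lemma~\ref{saddle}.
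\end{proof}

\begin{lemma}\label{select}
{\rm(a)} There are $0<T_0<T_1<\infty$ such that, for all $(\ve,u)\in[0,1]\times\mathcal U$, the set $\cT$ of minimizers of $J$ is a non-empty compact subset of $(T_0,T_1)$.

{\rm(b)} Let $J_*:=\min J$. For every $T\geqslant0$ there is a regular $(T,p)$ with $\tau>0$, $f(-T)\geqslant0$ and $-k(T,p)\geqslant J_*$, where equality holds only if $T\in\cT$ and $p=p(T)$.
\end{lemma}

\begin{proof}
(a) Fix $\nu>0$, take $\tau=\nu/T$, and let $T\to\infty$. For $r>0$,
\[|f(r-T)|\leqslant\nu\e^\nu\,\EE\big|1-R(T+w-r)/T\big|,\]
which is bounded and tends to $0$. So on $(-\infty,-T]$ we have $y\to0$, uniformly and in $L^1$. Thus $k\to(b-u)\nu$. As $\nu$ is arbitrary, $J(T)\to\infty$, uniformly in $(\ve,u)$.

For small $T$ we claim that, uniformly in $(\ve,u)$,
\begin{equation}\label{small}f(0)<0\quad\text{at }p=p(T).\end{equation}
Then $J'(T)<0$ by Lemma~\ref{deriv}, and (a) follows.

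Suppose instead that $f(0)\geqslant0$ along a sequence with $T\to0$ and $(\ve,u)$ convergent. Lower $\nu$ for a moment until $f(0)=0$; this only decreases $y$. Then $\e^{\ve\nu}\leqslant\e^{\ve\tau}/\Gb(w)$, because $\PP(R(w)=1)=\Gb(w)$. So for $r\in[0,1]$,
\[-f(-r)\leqslant\e^{\ve\nu-2\ve\tau}\al(\tau)\,\EE[R(w+r)-R(w)]\leqslant Cr\,\e^{-\ve\tau}\al(\tau).\]
Since $f\leqslant0$ on $(-\infty,0]$, we have $y\geqslant Pf$ and $y\geqslant f(-T)$ on $(-\infty,-T]$. By \eqref{ren}, for the original $\nu$ as well,
\[y(-r)\geqslant(1-Cr)\al(\tau)\quad(T\leqslant r\leqslant1),\qquad y\geqslant-CT\al(\tau).\]
Insert the first bound in \eqref{snu}. If $\al(\tau)$ tended to the limit of $y_{\max}$ (finite or not) along a subsequence, the right side would diverge by Fatou's lemma. So $\al(\tau)$ stays bounded, and away from $y_{\max}$. The left side of \eqref{stau} therefore tends to $0$. On the right side keep only $t+S\in(0,w]$, where $R\geqslant1$ and $1+\ve f\geqslant1$. By the second bound, its limit inferior is at least $b\int_0^w\Gb>0$. This contradiction proves \eqref{small}.

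(b) If $T>0$ and $f(-T)\geqslant0$ at $p(T)$, take $p=p(T)$. Otherwise consider the value of $f(-T)$ at $p(T')$, as a continuous function of $T'>T$. It is negative for $T'$ near $T$; for $T=0$ this is \eqref{small}. It is non-negative wherever $J'(T')\geqslant0$, and such $T'$ exist. So it vanishes at some $T'>T$. Take $p=p(T')$.

For every horizon in $[T,T']$ we then have $y\leqslant(Pf)(-T)=\al(\tau)$, so all these points are regular. As $f<0$ on $[-T',-T)$, Lemma~\ref{deriv} gives $-k(T,p)>-k(T',p)\geqslant J_*$.
\end{proof}

For $T\in\cT$ we have $f(-T)=0$. Then $y$ is continuous and positive, and strictly increasing on $(-\infty,-T]$. Moreover,
\[d(T)=d_+-d_-,\qquad d_+:=\e^{\ve\tau}\be'(\al(\tau)),\qquad d_-:=\EE\be'(y(-T-S)).\]
These two numbers will be the twisted arrival and departure rates at the moment the system fills up.

\section{The most likely path}\label{S3}

It suffices to prove the main result along subsequences on which $(\ve_n,u_n)$ converges. In this section $(\ve,u)$ denotes the limit, and from now on $J_*$ and $\cT$ refer to the limit. The section has three parts.
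\begin{itemize}
\item[$\circ$] Section~\ref{S31} assigns a cost to each fluid path.
\item[$\circ$] Section~\ref{S32} identifies the cheapest paths whose intensity is non-decreasing.
\item[$\circ$] Section~\ref{S33} shows that all other paths are exponentially less likely.
\end{itemize}

A customer starts service at its arrival time or at the $s_n$-th largest departure time of its predecessors, whichever is later. So $V_n$ can only increase if customers are added or arrival times before $0$ are moved towards $0$. The stationary $V_n$ is the increasing limit of the waiting times in systems started empty further and further in the past. We may therefore start the system empty at a time $-L_n\leqslant-2m^2$ so early that $\xi_n(w)$ changes by a factor $1+o(1)$. Arrivals after time $0$ are discarded.

Let $X_n(t)$ be the number of customers present, $Z_n:=\min\{X_n,s_n\}$ the number in service, and $Y_n:=X_n-Z_n$ the number waiting. Let $N(\cdot)$ count the arrivals. Then $V_n>w$ if and only if $Z_n=s_n$ on $[0,w]$.

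\subsection{Fluid paths and their cost}\label{S31}

Let $\ell_n$ be the measure on $[-L_n,0]$ with $\ell_n(t,t']=(B(\varphi_nt')-B(\varphi_nt))/\varphi_n$. Given $\ell_n$, the arrivals are Poisson with intensity $n\ell_n$. Let $a_n:=N/n$, and let $\pi_n$ put mass $1/n$ at the pair (start of service, departure) of each customer. We call $x_n:=(\ell_n,a_n,\pi_n,Y_n/n)$ the scaled path.

We also need a \emph{majorized system}, with scaled path $\hat x_n$. Put $\Lambda_n(r):=\ell_n[-r,0]$, and realize $N[-r,0]$ as $A(n\Lambda_n(r))$. The majorized system is obtained by replacing $\Lambda_n$ by its least concave majorant $\hat\Lambda_n$ on $[0,L_n]$. It has the same customers with the same service times, and none arrives earlier. So its virtual waiting time is at least $V_n$.

Let $O_n(t,L)$ be the number of customers in service at $t$ whose service time exceeds $L$. The next lemma is proved in Appendix~\ref{AppA}.

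\begin{lemma}\label{apriori}
The following hold in both systems, uniformly in $t$.
\begin{itemize}
\item[\rm(a)] For $\delta>0$, $\ \PP(\ell_n[t-r,t]>(b+\delta)r+L\text{ for some }r\geqslant0)\leqslant\e^{-c_\delta Lm}$.
\item[\rm(b)] For $\lambda,L>0$, $\ \EE\,\e^{\lambda O_n(t,L)}\leqslant\exp(Cn(\e^\lambda-1)/L)$.
\item[\rm(c)] For each $K$ there is $C_K$ such that, for large $n$ and with probability at least $1-\e^{-Km}$, both $Y_n(t)$ and the numbers of arrivals and service starts in $[t-1,t]$ are at most $C_Kn$.
\end{itemize}
\end{lemma}

A \emph{path} $x=(\ell,a,\pi,Y)$ consists of measures $\ell,a$ on $(-\infty,0]$, a measure $\pi$ on $\{(t,t'):t\leqslant t'\}$ with marginals $\pi_1,\pi_2$, and a bounded right-continuous function $Y\geqslant0$. With $Z(r):=\pi\{t\leqslant r<t'\}$ and $X:=Y+Z$, we require
\[\dd Y=a-\pi_1,\qquad Z=\min\{X,u\}.\]
We also require that $\ell,a,\pi_1$ give bounded mass to unit intervals, and that
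\[\sup_r\pi\{t\leqslant r<t',\ t'-t>L\}\to0\qquad(L\to\infty).\]
A \emph{two-sided path} is defined in the same way, with $\ell,a$ on $\RR$.

Paths converge if their measures, including $Y\dd t$, converge vaguely. Paths with common bounds form a compact set. The last requirement prevents mass from escaping, so $\pi_1$ and $\pi_2$ converge too. Also $X$ converges at its continuity points, and locally uniformly if the limiting $a$ and $\pi_2$ have no atoms.

The \emph{cost} of a path is $I=I_1+I_2+I_3$, where
\begin{gather*}
I_1:=\sup_y\Big(\int y\,\dd\ell-\int\be(y)\,\dd t\Big),\qquad
I_2:=\sup_\theta\Big(\int\theta\,\dd a-\int\al(\theta)\,\dd\ell\Big),\\
I_3:=\sup_\chi\Big(\int\chi\,\dd\pi-\int\bar\chi\,\dd\pi_1\Big),\qquad
\bar\chi(t):=\al^{-1}\big(\EE\,\al(\chi(t,t+S))\big).
\end{gather*}
The suprema run over continuous, compactly supported functions, with $\sup y<y_{\max}$. By approximation they do not change if bounded Borel functions with bounded support are admitted. By truncation we may also use the bounded functions with integrable tails that occur below.

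Testing with indicators shows that finite cost implies $a\ll\ell$ and that $\pi_2$ is absolutely continuous. The three functionals are concave. Hence $y,\theta,\chi$ attain the respective suprema if and only if
\begin{equation}\label{foc}
\ell=\be'(y)\,\dd t,\qquad a=\e^{\ve\theta}\ell,\qquad
\pi(\dd t,\dd t')=\pi_1(\dd t)\,\e^{\ve(\chi(t,t')-\bar\chi(t))}g(t'-t)\,\dd t' .
\end{equation}

\begin{lemma}\label{past}
A two-sided path of cost $0$ has $X\equiv b$. A path of finite cost has $X(t)\to b$ as $t\to-\infty$.
\end{lemma}

\begin{proof}
At cost $0$, \eqref{foc} holds with $y=\theta=\chi=0$. So $a=b\,\dd t$ and $Z=\Gb*\pi_1$. Inserting $\pi_1=a-\dd Y$ and integrating by parts gives $X=b+g*Y$. Hence $\sup Y\leqslant(b-u+\sup Y)^+$, which forces $Y\equiv0$ and $X\equiv b$.

Now let the cost be finite, and take a limit of the path viewed around times tending to $-\infty$. This limit has cost $0$. Otherwise infinitely many disjoint translates of one test function would each contribute a fixed positive amount to the cost. The second claim follows.
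\end{proof}

\subsection{A single congestion period}\label{S32}

In the next lemma, $-T$ is the start of the last congestion period and $\cC$ is the union of the earlier ones. The statement involves only $(\ell,a,\pi)$, which is assumed to satisfy the mass bounds of a path.

\begin{lemma}\label{key}
Suppose that $I\leqslant J_*$ and that $\ell$ has a non-decreasing density $\lambda$ on $(-\infty,0)$. Let $T\geqslant0$, and let $\cC\subset(-\infty,-T)$ be a bounded open set, such that
\begin{itemize}
\item[\rm(i)] $\pi_1=a$ on $(-\infty,-T)\setminus\cC$, $\ \pi_1(\cC)=a(\cC)$, and $\pi_1\{-T\}\leqslant a\{-T\}$;
\item[\rm(ii)] $\pi_1=\pi_2$ on $\cC\cup(-T,w)$;
\item[\rm(iii)] $\pi_1[-T,w)\leqslant a[-T,0]$ and $\pi\{t<w\leqslant t'\}=u$.
\end{itemize}
Then $T\in\cT$, $\cC=\emptyset$ and $I=J_*$. Moreover, \eqref{foc} holds with $y$ from \eqref{fy} at $p(T)$, with $\al(\theta)=y$, and with $\al(\chi(t,t'))=f(t')1\{t<w,\,t'>-T\}$.
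\end{lemma}

\begin{proof}
Take $p$ from Lemma~\ref{select}(b), with its functions $f$ and $y$. Define $\omega$ by
\[\omega=f\ \text{ on }(-T,\infty),\qquad\omega=1_\cC\,P\omega\ \text{ on }(-\infty,-T].\]
Explicitly, run a renewal sequence from $t\leqslant-T$ until it passes $-T$. Then $\omega(t)$ is the mean of $f$ at the final point, on the event that all earlier points lie in $\cC$. So $0\leqslant\omega\leqslant\al(\nu)$, and $\omega>0$ on $\cC$. Put
\[\eta:=\al^{-1}(\omega),\qquad\zeta:=\al^{-1}(P\omega),\qquad\theta:=\zeta-\eta,\qquad\chi(t,t'):=\eta(t')1\{t<w\}.\]
Then $\theta=0$ on $\cC$ and $\eta=0$ on $(-\infty,-T]\setminus\cC$. By \eqref{ren}, $\theta=\tau$ on $(-T,w]$, and $\theta(-T)\geqslant\tau$ because $f(-T)\geqslant0$. Also $\eta=\nu$ on $(w,\infty)$. By (ii) and (iii),
\[\int\chi\,\dd\pi-\int\bar\chi\,\dd\pi_1=u\nu-\int_{(-\infty,w)}\theta\,\dd\pi_1 .\]
By (i) and (iii),
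\[\int\theta\,\dd a-\int_{(-\infty,w)}\theta\,\dd\pi_1\geqslant\tau\big(a[-T,0]-\pi_1[-T,w)\big)\geqslant0 .\]
Therefore $I_2+I_3\geqslant u\nu-\int\al(\theta)\,\dd\ell$.

We now compare $\al(\theta)$ with $y$. They agree on $(-T,0]$. Let $\omega_\cC:=1_\cC\,\omega$. On $(-\infty,-T]$, the function $P\omega$ equals both $\al(\theta)+\omega_\cC$ and $y+P\omega_\cC$. So $\al(\theta)-y=P\omega_\cC-\omega_\cC$: mass is moved back in time by one service time. Consequently
\[\int(y-\al(\theta))\,\dd\ell=\Delta:=\int_\cC\omega(t)\big(\lambda(t)-\EE\lambda(t-S)\big)\,\dd t\geqslant0 .\]
Using $y$ as a test function in $I_1$, we arrive at
\[J_*\geqslant I\geqslant\Delta+u\nu-\int\be(y)\,\dd t=\Delta-k(T,p)\geqslant J_* .\]
So $\Delta=0$, $T\in\cT$, $p=p(T)$, and \eqref{foc} holds for our $y,\theta,\chi$.

It remains to show that $\cC=\emptyset$. If $\ve<1$, then $\lambda=\be'(y)$ is strictly increasing on $(-\infty,-T]$, and this follows from $\Delta=0$.

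If $\ve=1$, then $\lambda\equiv b$. Consider $\mu:=\e^{-\zeta}\pi_1$ on $(-\infty,-T)$. By \eqref{foc}, (i) and (ii), its density is $b$ off $\cC$ and $g*\mu$ on $\cC$. Thus $\mu-b=1_\cC\,g*(\mu-b)$. As $\cC$ is bounded, iterating this equation gives $\mu\equiv b$. On $\cC$, therefore, $\pi_1$ has density $b\e^\zeta>b$, while $a$ has density $b$. Since $\pi_1(\cC)=a(\cC)$, the set $\cC$ is empty.
\end{proof}

For $T>0$ and $p=p(T)$, let $v:=1+\ve f$ on $(-T,\infty)$ and $v:=1$ elsewhere. Define $\mu$ by $\mu=\be'(y)$ on $(-\infty,-T]$ and by the renewal equation $\mu=\e^{-\ve\tau}g*\mu$ on $(-T,w)$. Put
\begin{align*}
Z^T(t)&:=\int_0^\infty\be'(y(t-r))\big(\Gb(r)+\ve y(t-r)\big)\,\dd r,&&t\leqslant-T,\\
Y^T(t)&:=\int_{-T}^t\big(\e^{\ve\tau}\be'(\al(\tau))-v(r)\,(g*\mu)(r)\big)\,\dd r,&&-T\leqslant t\leqslant0 .
\end{align*}
These are the twisted mean occupancy before $-T$ and the twisted mean queue length after $-T$. The next lemma says that every minimizer yields a path with exactly one congestion period.

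\begin{lemma}\label{free}
Let $T\in\cT$. Then $Z^T$ is strictly increasing with $Z^T(-T)=u$, and $Y^T(t)\geqslant c\,(t+T)$ on $[-T,0]$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{snu} and the strict monotonicity of $y$. For the second, consider
\[\ell=\be'(y)\,\dd t,\qquad a=(1+\ve y)\ell,\qquad\pi=\mu(t)v(t')g(t'-t)1\{t<w\}\,\dd t\,\dd t' .\]
Then $\pi_1=a$ on $(-\infty,-T]$. On $(-T,w)$ both marginals of $\pi$ have density $v\,(g*\mu)$, by \eqref{ren}. Hence \eqref{snu} gives $\pi\{t<w\leqslant t'\}=u$. Writing $R$ in \eqref{stau} as a sum over renewal epochs turns that equation into $a(-T,0]=\pi_2(-T,w)$.

So (i)--(iii) hold with $\cC=\emptyset$, all with equality. Also \eqref{foc} holds for the test functions of Lemma~\ref{key}. The computation in its proof thus shows that this triple has cost exactly $J_*$.

The slope of $Y^T$ at $-T$ is $d(T)>0$, and $Y^T(0)=\pi_2(0,w)>0$. Suppose that $Y^T$ had a first zero $-T'\in(-T,0)$. Then the triple would satisfy Lemma~\ref{key} with $T'$ in place of $T$ and $\cC=(-T,-T')\neq\emptyset$, which is impossible.
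\end{proof}

\subsection{Localization}\label{S33}

Let $\sigma:=\sup\{t\leqslant0:X_n(t)<s_n\}$ be the start of the last congestion period, and let $C_0:=4\max_{\cT}d_+$. For $\delta>0$ let $\cG$ be the event that
\[{\rm dist}(-\sigma,\cT)\leqslant\delta,\qquad X_n<s_n\text{ on }[-m^2,\sigma-\delta],\qquad N(\sigma-2\delta,\sigma+\delta]\leqslant C_0\delta n .\]

\begin{proposition}\label{loc}
For every $\delta>0$, $\ \limsup_nm^{-1}\log\PP(V_n>w,\ \cG^{\rm c})<-J_*$.
\end{proposition}

\begin{proof}
Suppose not. Along a subsequence there are then events $\mathcal A_n\subset\{V_n>w\}$ with $\PP(\mathcal A_n)\geqslant\e^{-m(J_*+o(1))}$, on which a fixed one of the three conditions fails. If it is the second, we may assume that it fails at a time in $[h_n,h_n+1]$ for a deterministic integer $h_n$; this loses only a factor $O(m^2)$. We may further assume that $h_n$ is constant or tends to $-\infty$. In the latter case, let $x_n'$ be $x_n$ viewed around time $h_n$.

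\emph{Step 1: limit paths.} Apply Lemma~\ref{apriori}, with $\e^\lambda=L$ in part (b). It shows that under $\PP(\cdot\mid\mathcal A_n)$ the laws of $(x_n,\hat x_n,x_n')$ are tight, and that any limit $(x,\hat x,x')$ consists of paths, with $x'$ two-sided.

For continuous test functions, let $F_n$ be the sum of the three functionals in the cost, with $\ve_n$ in place of $\ve$. Integrating out the service times one by one, then $A$, then $B$, gives $\EE\,\e^{mF_n(x_n)}=1$. By Markov's inequality, $\PP(F_n(x_n)>J_*+\delta'\mid\mathcal A_n)\to0$ for each $\delta'>0$. We use this for a countable dense family of test functions, including sums of one supported near $0$ and one supported near $h_n$. The same identity holds if the last two functionals are evaluated in the majorized system. So almost surely
\begin{equation}\label{costs}
I(x)+I(x')\leqslant J_*,\qquad I_1(x)+I_2(\hat x)+I_3(\hat x)\leqslant J_* ,
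\end{equation}
where $I(x')$ is omitted if $x'$ is not defined.

\emph{Step 2: Lemma~\ref{key} applies.} Take any path with $I\leqslant J_*$ and $Z=u$ on $[0,w)$, for which $\ell$ has a non-decreasing density on $(-\infty,0)$. Since $\dd X=a-\pi_2$, the function $Y=(X-u)^+$ is locally absolutely continuous on $(-\infty,0)$. Put
\[-T:=\sup\{t<0:Y(t)=0\},\qquad\cC:=\{t<-T:Y(t)>0\}.\]
By Lemma~\ref{past}, $T$ is finite and $\cC$ is bounded. We have $Y'=0$ almost everywhere on $\{Y=0\}$, and $Y(-T-)=0$. This gives (i). Next, $Z\equiv u$ on $\cC\cup(-T,w)$, which gives (ii). Together with $Y(w-)\geqslant0$ it also gives (iii).

\emph{Step 3: the intensity is non-decreasing.} Let $\Lambda(r):=\ell[-r,0]$ and $\hat\Lambda(r):=\hat\ell[-r,0]$. Testing $I_1(x)<\infty$ with $\pm\delta'1_{[-r,0]}$ shows that $\Lambda(r)/r\to b$. So any affine majorant of $\Lambda$ has slope at least $b$. After an arbitrarily small increase of its slope and intercept, it majorizes $\Lambda_n$ with conditional probability tending to one. (Use convergence for bounded $r$, and Lemma~\ref{apriori}(a) for large $r$.) Hence $\hat\Lambda$ is the least concave majorant of $\Lambda$.

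On each bounded component $(r_1,r_2)$ of $\{\hat\Lambda>\Lambda\}$, the measure $\hat\ell$ spreads the mass $\ell[-r_2,-r_1)$ uniformly. On an unbounded component it has density $b$. Elsewhere it equals $\ell$. Given a test function $y$, let $\bar y$ be its average on each of the bounded intervals, $0$ on the unbounded one, and $y$ elsewhere. Jensen's inequality and $\be(y)\geqslant by$ give
\begin{equation}\label{jensen}
\int y\,\dd\hat\ell-\int\be(y)\,\dd t\leqslant\int\bar y\,\dd\ell-\int\be(\bar y)\,\dd t .
\end{equation}
Thus $I_1(\hat x)\leqslant I_1(x)$, and $I(\hat x)\leqslant J_*$ by \eqref{costs}. By Step 2, $I(\hat x)=J_*$, and $I_1(\hat x)$ is attained by a positive non-decreasing $y$. So $I_1(x)=I_1(\hat x)$, and by \eqref{jensen} $I_1(x)$ is attained by $\bar y$. By \eqref{foc}, $\ell$ has the non-decreasing density $\be'(\bar y)$.

\emph{Step 4: conclusion.} Now Step 2 applies to $x$ itself. We obtain $T\in\cT$, $I(x)=J_*$, and, from \eqref{foc}, $X=Z^T<u$ on $(-\infty,-T)$. Further, $X>u$ on $(-T,0]$, where at $0$ we use $Y(0)\geqslant\pi_2(0,w)>0$. The density of $a$ is at most $d_+$. Finally, $I(x')=0$ by \eqref{costs}, so $X'\equiv b<u$ by Lemma~\ref{past}.

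The convergence of $X_n/n$ is locally uniform. So $\sigma\to-T$, and the condition assumed to fail on $\mathcal A_n$ holds with conditional probability tending to one. This is a contradiction.
\end{proof}

\section{Exact asymptotics}\label{S4}

We now split $\{V_n>w\}$ according to the value of $\sigma$, in windows of length $\gamma/\sqrt m$ with $\gamma\in(0,1]$. Each window has its own change of measure.

Let $T=T_n$ converge to a point $T_\infty\in\cT$. In Sections~\ref{S41}--\ref{S42} and Appendix~\ref{AppB} we write $\ve$ for $\ve_n$, and $p,f,y,v,\mu,Z^T$ are computed at $(\ve_n,u_n,T_n)$. The symbols $d,d_\pm,\Sigma,H$ denote the limiting values. For small $\delta>0$ define
\begin{align*}
\cG_T&:=\big\{X_n<s_n\text{ on }[-m^2,-T-2\delta],\ \ N(-T-2\delta,-T]\leqslant C_0\delta n\big\},\\
\cW&:=\big\{V_n>w,\ -T-\gamma/\sqrt m<\sigma\leqslant-T\big\}\cap\cG_T,\\
W_n(T,\gamma)&:=\gamma^{-1}\sqrt m\,\e^{mJ_n(T)}\,\PP(\cW).
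\end{align*}
For large $n$ and $\sigma$ in the window, $\cG$ implies $\cG_T$. We will show that $W_n(T,\gamma)$ is close to $H$.

\subsection{Change of measure}\label{S41}

Let $\omega:=f1_{(-T,\infty)}$, and as before $\eta:=\al^{-1}(\omega)$, $\zeta:=\al^{-1}(P\omega)$ and $\theta:=\zeta-\eta$. Call a customer \emph{new} if it arrives after $-m^2$, and \emph{old} otherwise. With $t_j^{\rm a},t_j^{\rm s},t_j^{\rm d}$ the arrival, start and departure times of customer $j$, define $\QQ$ by
\[\log\frac{\dd\QQ}{\dd\PP}=\ve\sum_{j\text{ new}}\big(\theta(t_j^{\rm a})+\eta(t_j^{\rm d})-\zeta(t_j^{\rm s})\big)-m\int_{-m^2}^0\be(y)\,\dd t .\]
Under $\QQ$ the old customers keep their law. The new arrivals have independent increments, with
\begin{equation}\label{Qarr}
\log\EE_\QQ\exp\Big(\ve\sum_{j\text{ new}}h(t_j^{\rm a})\Big)=m\int_{-m^2}^0\big(\be(\al(\theta+h))-\be(\al(\theta))\big)\,\dd t .
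\end{equation}
A new customer starting service at $t$ departs at a time with density $\e^{\ve(\eta(t')-\zeta(t))}g(t'-t)\leqslant Cg(t'-t)$.

Let $O$ be the number of customers who started service by $-m^2$ and are still present at $-T-1$. By Lemma~\ref{apriori}(b),
\begin{equation}\label{old}\EE_\QQ\,\e^{\kappa\ve O}\to1\qquad\text{for every }\kappa>0.\end{equation}

Each summand in the likelihood ratio equals $[\theta(t_j^{\rm a})-\theta(t_j^{\rm s})]+[\eta(t_j^{\rm d})-\eta(t_j^{\rm s})]$. On $\cW$ the first brackets add up to $-\int_{(-m^2,\infty)}Y_n\,\dd\theta$. The second brackets add up to $\int Z_n\,\dd\eta=s_n\nu$, with an error of at most $CO$ due to old customers.

The function $\theta$ is Lipschitz up to $-T$. It then has jumps $-\eta(-T+)$ at $-T$ and $-\tau$ at $w$, and is otherwise constant. By Lemma~\ref{deriv}, $|\eta(-T+)|\leqslant C|J_n'(T)|\to0$. Also $m\int_{-\infty}^{-m^2}|\be(y)|\dd t\leqslant C/m$. Altogether,
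\begin{equation}\label{LR}
\PP(\cW)=\e^{-mJ_n(T)}\,\EE_\QQ\big[\e^{D-\ve\tau Y_n(w)};\cW\big],
\end{equation}
where
\begin{equation}\label{Dbound}
|D|\leqslant C\ve\Big(|J_n'(T)|\,Y_n(-T)+\int_{-T-2\delta}^{-T}Y_n\,\dd t+O\Big)+\frac Cm .
\end{equation}

Next we couple the queue, under $\QQ$, to an infinite-server system. A \emph{chain} is a sequence of successive completion epochs generated by the twisted service law. Its \emph{count} is its number of epochs in $(-T,w]$ if the first epoch is after $-T$, and $0$ otherwise. Counts have bounded second moments.

Give each new customer arriving by $-T$ a \emph{virtual} chain, started at its arrival time. The first epoch of this chain is its virtual departure time. A customer who does not wait uses this chain. A customer who waits, and starts by $-T$, uses a \emph{fresh} chain started at that moment. An old customer in service at $-T$ gets a fresh chain whose first epoch is its departure time. After $-T$, until some server idles, each server follows the chain of the customer it holds at $-T$.

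Let $X^\infty(t)$, for $t\leqslant-T$, be the number of new customers virtually present. Put
\begin{align*}
U^\infty&:=N(-T,0]-\text{total count of the virtual chains},\\
U&:=Y_n(-T)+N(-T,0]-\text{total count of the chains in use at }-T .
\end{align*}
On $\cW$ we have $Y_n(w)=U$.

Near $p'=0$, the logarithmic moment generating function of $\ve(U^\infty,X^\infty(-T)-s_n)$ under $\QQ$ is $m(k(T,p+p')-k(T,p))+O(1/m)$. Since $p$ minimizes $k$,
\begin{equation}\label{clt}
\Big(\frac{\ve U^\infty}{\sqrt m},\,\bar X\Big)\Rightarrow{\rm N}(0,\Sigma),\qquad\text{where }\bar X:=\frac{\ve(X^\infty(-T)-s_n)}{\sqrt m}.
\end{equation}

\subsection{Analysis of $W_n$ as $n\to\infty$}\label{S42}

We use two local estimates, both proved in Appendix~\ref{AppB}. Let $N':=N(-T/2,0]$. It is independent of the $\sigma$-field $\cF$ generated by the old customers, the arrivals up to $-T/2$, and all chains. Put $\Gamma:=\ve(U-N'+\EE_\QQ N')/\sqrt m$, and define $\Gamma^\infty$ likewise from $U^\infty$. Let $\phi$ be the centered normal density with variance $\lim\ve^2{\rm Var}_\QQ(N')/m>0$.

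\begin{lemma}\label{llt}
With an error that is uniform over the sample space,
\[\sqrt m\,\EE_\QQ\big[\e^{-\ve\tau U};U\geqslant0\,\big|\,\cF\big]=\frac{\e^{\ve\tau}}{\al(\tau)}\,\phi(\Gamma)+o(1).\]
\end{lemma}

In particular the left side is bounded, so events in $\cF$ of vanishing probability can be ignored.

For $r\in[0,2\delta]$, let $N_r$ and $M_r$ be the numbers of arrivals and of virtual departures in $(-T-r,-T]$. Let $E_r$ be the number of virtual and true departures in that interval of new customers who had to wait. For $\varrho\in(0,d/2]$ put
\[\Xi:=\ve O+\sup_{0\leqslant r\leqslant2\delta}\Big(|\ve N_r-d_+mr|+|\ve M_r-d_-mr|+\ve E_r-\varrho mr\Big).\]
On $\cG_T$, for $F=X_n$ as well as $F=X^\infty$,
\begin{equation}\label{slope}
\big|\ve\big(F(-T)-F(-T-r)\big)-dmr\big|\leqslant\Xi+\varrho mr,\qquad0\leqslant r\leqslant2\delta .
\end{equation}

\begin{lemma}\label{drift}
For each $\varrho$ there are $\kappa,\delta_\varrho,C_\varrho>0$ such that $\EE_\QQ[\e^{\kappa\Xi};\cG_T]\leqslant C_\varrho$ for $\delta\leqslant\delta_\varrho$ and large $n$.
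\end{lemma}

The constants in the following result do not depend on the sequence $T_n$.

\begin{proposition}\label{window}
{\rm(a)} There is $C$ such that $W_n(T,1)\leqslant C\exp(C\sqrt m\,|J_n'(T)|)$ for small $\delta$ and large $n$.

{\rm(b)} Given $K,\iota>0$, there is $\gamma$ such that the following holds for small $\delta$. If $\sqrt m\,|J_n'(T)|\leqslant K$, then $\limsup W_n(T,\gamma)\leqslant H+\iota$. For the system started empty at $-m^2$, moreover, $\liminf W_n(T,\gamma)\geqslant H-\iota$.
\end{proposition}

\begin{proof}
\emph{Step 1: the term $D$.} Let $q:=\ve(X_n(-T)-s_n)$. On $\cW$ we have $X_n(\sigma-)<s_n$, so \eqref{slope} gives
\begin{equation}\label{q}0\leqslant q\leqslant\Xi+(d+\varrho)\gamma\sqrt m .\end{equation}
By \eqref{slope} again, $\ve Y_n(-T-r)\leqslant2\Xi+(2d\gamma\sqrt m-dmr/2)^+$. Inserting this in \eqref{Dbound} yields
\[|D|\leqslant C(\delta+o(1))\,\Xi+C\ve O+C\gamma^2+C\gamma\sqrt m\,|J_n'(T)|+o(1).\]
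The right side is $\cF$-measurable. Part (a) now follows from \eqref{LR}, \eqref{old} and Lemmas~\ref{llt} and~\ref{drift}. In the setting of (b), with $\gamma(K+1)\leqslant1$, the same facts give
\begin{equation}\label{reduce}
W_n(T,\gamma)=\big(1+O(\gamma(K+1))\big)\frac{\sqrt m}{\gamma}\,\EE_\QQ[\e^{-\ve\tau U};\cW]+O(C_\varrho\delta/\gamma)+o(1).
\end{equation}
We will take $\varrho$ and $\gamma$ small, and then $\delta$ small.

\emph{Step 2: comparison with the infinite-server system.} Work on $\cG_T$. Suppose that some new customer arriving by $-T$ waits, and let $-T-r$ be the first such arrival time. At that time $X^\infty+O\geqslant X_n>s_n$. So \eqref{slope} gives $mr\leqslant C(\bar X^+\sqrt m+\Xi)$. By the definition of $\Xi$, the number of such waiting customers is at most $C(\bar X^+\sqrt m+\Xi)/\ve$, and
\begin{equation}\label{qX}|q-\bar X\sqrt m|\leqslant\ve O+\ve E_r\leqslant C(\varrho\bar X^+\sqrt m+\Xi).\end{equation}
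These bounds also hold if nobody waits. Recall that $\Xi$ is tight on $\cG_T$.

The difference $U-U^\infty$ involves only $Y_n(-T)$ and the chains of old or waiting customers. By the law of large numbers for the counts, on $\cG_T\cap\{\bar X\leqslant2d\gamma\}$ and outside an event in $\cF$ of vanishing probability,
\begin{equation}\label{GG}
|\Gamma-\Gamma^\infty|\leqslant C\gamma,\qquad\text{and the fresh chains have total count at most }C\gamma\sqrt m/\ve .
\end{equation}
Since $N'$ is independent of $(\Gamma^\infty,\bar X)$, it follows from \eqref{clt} that, for small $x>0$,
\begin{equation}\label{gauss}
\lim_n\EE_\QQ\big[\phi(\Gamma^\infty);\,0\leqslant\bar X\leqslant x\big]=\frac{x}{2\pi\sqrt{\det\Sigma}}+O(x^2).
\end{equation}

\emph{Step 3: upper bound.} By \eqref{q} and \eqref{qX}, outside an event in $\cF$ of vanishing probability, $\cW$ implies $0\leqslant\bar X\leqslant(1+C\varrho)d\gamma$. It also implies $U\geqslant0$. As $\phi$ is Lipschitz, Lemma~\ref{llt}, \eqref{GG} and \eqref{gauss} give
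\[\limsup_n\frac{\sqrt m}\gamma\,\EE_\QQ[\e^{-\ve\tau U};\cW]\leqslant H+C(\varrho+\gamma).\]

\emph{Step 4: lower bound.} Let the system start empty at $-m^2$. Then $X_n=X^\infty$ until $X^\infty$ reaches $s_n$. For $t\leqslant-T$ and small $\kappa>0$,
\[\log\EE_\QQ\e^{\kappa\ve X^\infty(t)}\leqslant m(\kappa Z^T(t)+C\kappa^2).\]
By Lemma~\ref{free}, $Z^T\leqslant u_n-c$ on $(-\infty,-T-2\delta]$ for large $n$, with $c$ depending on $\delta$. Apply Chernoff bounds to $X^\infty$ on a grid of small fixed mesh, and to the arrivals between grid points. They give $\QQ(\cG_T^{\rm c})\leqslant Cm^2\e^{-cm}\to0$.

Now restrict to $\gamma^2\leqslant\bar X\leqslant(1-C\varrho)d\gamma$, with $C$ large and $\varrho$ small. By \eqref{qX} and \eqref{slope} we may assume that $q\geqslant\gamma^2\sqrt m/2$ and $X_n(-T-\gamma/\sqrt m)<s_n$. Then $\cW$ occurs provided that $U\geqslant0$ and that, for all $r\in[0,T]$,
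\begin{equation}\label{noidle}
Y_n(-T)+N(-T,-T+r]\geqslant\text{number of epochs in }(-T,-T+r]\text{ of the chains in use}.
\end{equation}

Let $M_r'$ be the number of epochs in $(-T,-T+r]$ of the virtual chains whose first epoch is after $-T$. The right side of \eqref{noidle} is at most $M_r'$ plus the contribution of the fresh chains. Both $M_r'$ and $N(-T,-T+r]$ increase in $r$. Their means grow at rate at most $Cn$, and their variances are at most $Cmr/\ve^2$. Further, $\EE_\QQ M_r'\leqslant n\int_{-T}^{-T+r}v\,(g*\mu)$. The integrand, as a function of the time since $-T$, converges uniformly. So by Lemma~\ref{free} the mean of $N(-T,-T+r]-M_r'$ is at least $2cnr$. Chebyshev's inequality on a fine geometric grid now gives
\begin{equation}\label{cheb}
\QQ\big(N(-T,-T+r]-M_r'<cnr\ \text{ for some }r\in[r_0,T]\big)\leqslant\frac C{mr_0}.
\end{equation}

Take $r_0=c'\gamma^2/\sqrt m$, with $c'$ so small that $\ve M_{r_0}'\leqslant\gamma^2\sqrt m/4$ with probability tending to one. The fresh chains contribute $o(\sqrt m/\ve)$ in probability for $r\leqslant m^{-1/4}$, because the twisted densities are bounded. For larger $r$ they contribute $o(nr)$, by \eqref{GG}. Hence \eqref{noidle} holds on $[0,T/2]$ outside an event in $\cF$ of vanishing probability. By \eqref{cheb} with $r_0=T/2$, it holds on $[T/2,T]$ outside a further event of probability $O(1/m)=o(1/\sqrt m)$. As in Step 3, we conclude that
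\[\liminf_n\frac{\sqrt m}\gamma\,\EE_\QQ[\e^{-\ve\tau U};\cW]\geqslant H-C(\varrho+\gamma).\]
Together with \eqref{reduce}, this proves (b).
\end{proof}

\subsection{Result}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, and let $T_0,T_1$ be as in Lemma~\ref{select}{\rm(a)}. Then, with $J_n$ and $H_n$ given by \eqref{fy}--\eqref{H} at $(\ve_n,u_n)$, as $n\to\infty$,
\[\xi_n(w)\sim\Pi_n:=\int_{T_0}^{T_1}H_n(T)\,\e^{-m_nJ_n(T)}\,\dd T .\]
\end{theorem}

\begin{proof}
Along our subsequence $J_n$ and $H_n$ converge uniformly on $[T_0,T_1]$, and $H_n$ is bounded away from $0$ and $\infty$. So $\Pi_n=\e^{-m(J_*+o(1))}$. By Proposition~\ref{loc} we can choose $\delta_n\downarrow0$, with $\delta_n\geqslant m^{-1/2}$, so slowly that two quantities are $o(\Pi_n)$:
\begin{itemize}
\item[$\circ$] the probability $\PP(V_n>w,\ {\rm dist}(-\sigma,\cT)>\delta_n)$;
\item[$\circ$] the part of $\Pi_n$ coming from $T$ with ${\rm dist}(T,\cT)>\delta_n$.
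\end{itemize}
Let $\mathcal N$ be the $2\delta_n$-neighborhood of $\cT$. Proposition~\ref{window} holds along arbitrary sequences, so it holds uniformly over $T\in\mathcal N$, with $H_n(T)$ in place of $H$.

Put $z(T):=\sqrt m\,J_n'(T)$. Since $J_n'$ is Lipschitz, $z$ changes by $O(1)$ over a window. For the same reason, for fixed $x$,
\[mJ_n(T\mp x/\sqrt m)\leqslant mJ_n(T)\mp xz(T)+Cx^2 .\]
Integrating over $\mathcal N$ gives $\int_{\mathcal N}\e^{-mJ_n+x|z|}\,\dd T\leqslant C_x\Pi_n$. Hence, for every fixed $C$,
\begin{equation}\label{tail}
\int_{\mathcal N\cap\{|z|\geqslant K\}}\e^{-mJ_n+C|z|}\,\dd T\leqslant C'\e^{-K}\,\Pi_n ,
\end{equation}
with $C'$ independent of $K$.

For given $\sigma$, the values of $T$ whose window contains $\sigma$ form an interval of length $\gamma/\sqrt m$. Use the $\gamma$ of Proposition~\ref{window}(b) when $|z(-\sigma)|\leqslant K$, and $\gamma=1$ otherwise. With Proposition~\ref{loc} we get
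\begin{align*}
\xi_n(w)(1+o(1))\leqslant{}&\int_{\mathcal N\cap\{|z|\leqslant K+C\}}W_n(T,\gamma)\,\e^{-mJ_n}\dd T\\
&+\int_{\mathcal N\cap\{|z|\geqslant K-C\}}W_n(T,1)\,\e^{-mJ_n}\dd T+o(\Pi_n).
\end{align*}
By Proposition~\ref{window} and \eqref{tail}, this is at most $(1+C\iota+C\e^{-K}+o(1))\Pi_n$.

Conversely, $\xi_n(w)$ is at least the corresponding probability for the system started empty at $-m^2$. Using that system,
\[\xi_n(w)\geqslant\int_{\mathcal N\cap\{|z|\leqslant K\}}W_n(T,\gamma)\,\e^{-mJ_n}\dd T\geqslant(1-C\iota-C\e^{-K}-o(1))\Pi_n .\]
Let $\iota\to0$ and $K\to\infty$.
\end{proof}

\subsection{Fast and slow regime}

We mark quantities at $\ve=1$ by $+$ and quantities at $\ve=0$ by $-$, both with $u=u_n$. Let $y^{[\ve]}$ denote the function $y$ of \eqref{fy} with parameter $\ve$. Rescaling $p$ by $\ve_n$ or by $1-\ve_n$ gives two expressions for the exponent:
\begin{equation}\label{resc}
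-mJ_n(T)=n\min_p\Big(\int\frac{\beta(\psi_ny^{[1]})}{\psi_n}\,\dd t-u_n\nu\Big)
=\varphi_n\min_p\Big(\int\beta\big(y^{[1/\psi_n]}\big)\,\dd t-u_n\nu\Big).
\end{equation}
Let $\xi_n^+(w)$ be the waiting-time tail of the M/G/$s_n$ queue with arrival rate $nb$. Let
\[\Pi_n^-:=\int_{T_0}^{T_1}H^-(T)\,\e^{-\varphi_nJ^-(T)}\,\dd T\]
be the formula that retains only the fluctuations of $B$.

\begin{corollary}\label{sep}
Let Assumption~\ref{ass} hold. If $\psi_n\to0$, then $\xi_n(w)\sim\xi_n^+(w)$ if and only if $n\psi_n\to0$. If $\psi_n\to\infty$, then $\xi_n(w)\sim\Pi_n^-$ if and only if $\varphi_n/\psi_n\to0$.
\end{corollary}

\begin{proof}
We have $\beta(\psi y)/\psi=by+\frac12\beta''(0)\psi y^2+O(\psi^2|y|^3)$. So, uniformly on $[T_0,T_1]$, the first form in \eqref{resc} equals
\[-nJ^+(T)+n\psi_n\Big(\tfrac12\beta''(0)\int\big(y^{[1]}\big)^2\dd t+o(1)\Big),\]
with $y^{[1]}$ taken at $p^+(T)$. The bracket is bounded away from $0$ and $\infty$, and $H_n/H^+\to1$. Now apply Theorem~\ref{main} to both queues. The slow case follows in the same way from $\alpha_{1/\psi}(x)=x+x^2/(2\psi)+\cdots$.
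\end{proof}

\begin{corollary}\label{sub}
Let Assumption~\ref{ass} hold with $u_n\equiv u$, and let $g$ be $C^\infty$ on $[0,\infty)$ with all derivatives integrable. Suppose that $J^+$, respectively $J^-$, has a unique minimizer $T^\star$, with positive second derivative there. Then there are constants $c_j^\pm$ such that
\begin{align*}
\xi_n(w)&\sim H^+(T^\star)\sqrt{\frac{2\pi}{n\,(J^+)''(T^\star)}}\,\exp\Big(-nJ^+(T^\star)+\sum_{j=1}^Mc_j^+n\psi_n^{\,j}\Big)&&\text{if }n\psi_n^{M+1}\to0,\\
\xi_n(w)&\sim H^-(T^\star)\sqrt{\frac{2\pi}{\varphi_n(J^-)''(T^\star)}}\,\exp\Big(-\varphi_nJ^-(T^\star)+\sum_{j=1}^Mc_j^-\varphi_n\psi_n^{-j}\Big)&&\text{if }\varphi_n\psi_n^{-M-1}\to0,
\end{align*}
respectively, for every integer $M\geqslant0$.
\end{corollary}

\begin{proof}
For $x\geqslant0$,
\[y(-T-x)=\int_0^{T+w}f(w-r)\,g(x+T+w-r)\,\dd r+\al(\nu)\Gb(x+T+w).\]
By the renewal equation, $f(w-r)$ is smooth in $r\geqslant0$. So the two minima in \eqref{resc} are smooth functions of $(\psi,T)$ and of $(1/\psi,T)$ near $(0,T^\star)$. By non-degeneracy, their extreme values over $T$ are smooth in $\psi$ and in $1/\psi$. Apply Laplace's method to $\Pi_n$ and expand these values to order $M$.
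\end{proof}

\section{Examples}\label{S5}

\subsection{Poisson arrivals and general service times}
Take $\ve=1$, and let $R_{\rm e}$ be the stationary renewal counting process of the service law. Then
\[k(T,p)=bT(\e^\tau-1)+b\big(\e^\nu\,\EE\e^{-\tau R_{\rm e}(T+w)}-1\big)-u\nu,\qquad d(T)=b(\e^\tau-1).\]
Put $\kappa_T(\tau):=bT(\e^\tau-1)+u\log\EE\e^{-\tau R_{\rm e}(T+w)}$, and let $\tau_T$ be its minimizer. After eliminating $\nu$, Theorem~\ref{main} gives for the M/G/$s_n$ queue, with $u=s_n/n$,
\[\xi_n(w)\sim\frac{\e^{-n(u\log(u/b)-u+b)}}{2\pi\sqrt u}\int_{T_0}^{T_1}\frac{b\,\e^{\tau_T}}{\sqrt{\kappa_T''(\tau_T)}}\,\e^{n\kappa_T(\tau_T)}\,\dd T .\]
The factor in front does not depend on the service law. The integral depends on it only through the transform of $R_{\rm e}$.

\subsection{Exponential service times and overdispersed arrivals}
Here $R(r)-1$ is Poisson with mean $r$. At a critical point of $J$ we have $f(-T)=0$ and $y(-T-r)=\al(\tau)\e^{-r}$. Equations \eqref{snu} and \eqref{stau} become
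\[\e^{\ve\tau}\be(\al(\tau))=u\,\al(\tau),\qquad T=\frac{u\e^{-\ve\tau}w}{d},\quad\text{with }d=\e^{\ve\tau}\be'(\al(\tau))-u\e^{-\ve\tau}.\]
They have a unique solution with $\tau>0$. Differentiation gives $J''\det\Sigma=d^2\Sigma_{\nu\nu}$ and $\Sigma_{\nu\nu}=d\,\e^{\ve\tau}/\al(\tau)$. So, with $(\ve,u)=(\ve_n,u_n)$,
\[\xi_n(w)\sim\frac{\e^{\ve\tau}}{\al(\tau)\sqrt{2\pi m\Sigma_{\nu\nu}}}\exp\Big(-m\Big(u\tau-\int_0^{\al(\tau)}\frac{\be(y)}y\,\dd y+w\be(\al(\tau))\Big)\Big).\]
For $\ve=1$ we get $\e^\tau=u/b$ and $\Sigma_{\nu\nu}=u$. The right side is then Stirling's approximation of
\[\frac{\PP({\rm Pois}(nb)=s_n)}{1-b/u}\,\e^{-(s_n-nb)w},\]
in agreement with Erlang's formula.

\section{Application to staffing under overdispersion}\label{S6}

Given a target $\epsilon_n\in(0,1)$, let $s_n^\star$ be the least number of servers for which $\xi_n(w)\leqslant\epsilon_n$. Write $\Pi_n(s)$ for the formula of Theorem~\ref{main} with $s$ servers. Evaluating it requires one renewal equation, a convex minimization in two variables, and an integral over $T$.

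\begin{corollary}
Let Assumption~\ref{ass} hold. Suppose that $\Pi_n(\hat s_n)\leqslant\epsilon_n<\Pi_n(\hat s_n-1)$, with $\hat s_n/n$ in a compact subset of the interior of $\mathcal U$. Then, for every $\delta>0$ and all large $n$,
\[|s_n^\star-\hat s_n|\leqslant\lceil\delta(1+\psi_n)\rceil .\]
In particular, if $\psi_n$ is bounded, then $|s_n^\star-\hat s_n|\leqslant1$ for large $n$.
\end{corollary}

\begin{proof}
By Lemma~\ref{saddle}, $\partial_uJ=\nu\geqslant c$ on $[T_0,T_1]$. Let $j:=\lceil\delta/\ve_n\rceil$. Adding $j$ servers raises $mJ_n$ by at least $c\delta$. It changes $H_n$ by a factor $1+o(1)$, since $j/n\to0$. By Theorem~\ref{main}, for large $n$ the target is met with $\hat s_n+j$ servers and missed with $\hat s_n-1-j$. The claim follows because the waiting time is non-increasing in the number of servers.
\end{proof}

\section{Discussion and concluding remarks}\label{S7}

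Theorem~\ref{main} carries the multi-timescale asymptotics of \cite{HM} over from arrival counts to waiting times in the finite-server queue. Although the state of that queue includes $s_n$ residual service times, the answer involves only two twisting factors and the length of one congestion period.

\subsection*{Scope and follow-up questions}
\begin{itemize}
\item[$\circ$] The threshold $w>0$ is fixed and the load is bounded away from $0$ and $1$. We have not treated $w\to0$ or loads tending to $1$, and we give no rate for the relative error.
\item[$\circ$] The results concern the virtual waiting time. For Poisson input this has the law of the waiting time of a typical customer. For $\psi_n>0$ customers may arrive in batches, and the additional wait within a batch is not covered.
\item[$\circ$] We do not know for which service laws $J$ has a unique, non-degenerate minimizer. Only Corollary~\ref{sub} needs this. It holds for exponential service times.
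\end{itemize}

\appendix

\section{A priori bounds}\label{AppA}

\begin{proof}[Proof of Lemma~\ref{apriori}]
(a) Choose $c_\delta>0$ with $\beta(c_\delta)\leqslant(b+\delta)c_\delta$. By convexity, $\beta_{\ve_n}(c_\delta)\leqslant\beta(c_\delta)$. So $\exp(mc_\delta(\ell_n[t-r,t]-(b+\delta)r))$ is a supermartingale in $r$, and the maximal inequality applies. For the majorized system, note that $\hat\ell_n[t-r,t]\leqslant\hat\Lambda_n(r)$, and that every affine majorant of $\Lambda_n$ also majorizes $\hat\Lambda_n$.

(b) For each server and each interval $(t-j-1,t-j]$, $j\geqslant0$, generate an independent sequence of service times. Use it, in order, for the services that this server starts in this interval. The number of terms used is at most the renewal count $R(1)$ of the sequence. By Wald's identity, one of these $R(1)$ terms exceeds $\max\{j,L\}$ with probability at most $\EE R(1)\,\Gb(\max\{j,L\})$. These events are independent, and $O_n(t,L)$ is at most the number of them that occur. Finite variance gives $\sum_j\Gb(\max\{j,L\})\leqslant C/L$, and the bound follows.

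(c) The number of service starts in a unit interval is dominated by a sum of $s_n$ independent copies of $R(1)$. The arrivals are handled by (a) and a Poisson tail bound. If $X_n<s_n$ at some time in $[t-L,t]$, then $Y_n(t)\leqslant N[t-L,t]$. So it suffices to show that, for large $L$, the probability that $X_n\geqslant s_n$ throughout $[t-L,t]$ is at most $\e^{-Km}$.

Suppose that the congestion period containing $t$ began in $(t-j-1,t-j]$, with $j\geqslant L$. Then the number of departures in $(t-j,t]$ is at most $N[t-j-1,t]$. Choose $\delta$ with $(u_n-2\delta)(1-2\delta)>b+4\delta$ for all $n$. At least one of the following must happen:
\begin{itemize}
\item[$\circ$] $N[t-j-1,t]>(b+4\delta)nj$;
\item[$\circ$] $O_n(t-j,\delta j)>\delta n$;
\item[$\circ$] at more than $\delta n$ servers, the first $\lceil(1-2\delta)j\rceil$ service times drawn after $t-j$ add up to more than $(1-\delta)j$.
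\end{itemize}
Indeed, otherwise $(u_n-2\delta)n$ servers would each complete $(1-2\delta)j$ services.

Discard the event in (a), with $\delta L$ in place of $L$. The first possibility then has probability at most $\e^{-cnj}$. The second has probability at most $(C/j)^{\delta n}$, by (b) with $\e^\lambda=\delta j$. So does the third, by Chebyshev's inequality for each server and a union bound over sets of servers. The total is at most
\[\e^{-cLm}+\sum_{j\geqslant L}\big(\e^{-cnj}+2(C/j)^{\delta n}\big),\]
which is at most $\e^{-Km}$ for large $L$ and $n$, since $m\leqslant n$.
\end{proof}

\section{Local estimates}\label{AppB}

\begin{proof}[Proof of Lemma~\ref{llt}]
Let $\ve_\infty:=\lim\ve_n$. By \eqref{Qarr}, the characteristic function of $\ve N'$ is $\e^{m\Psi_n}$, where
\[\Psi_n(x)=\tfrac12T\big(\be(\al(\tau+{\rm i}x))-\be(\al(\tau))\big).\]
These functions are analytic in a fixed neighborhood of $0$, and they converge there, and locally uniformly on $\RR$, to a limit $\Psi$.

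If $\ve_\infty>0$, then ${\rm Re}\,\Psi(x)<0$ for $0<|x|<2\pi/\ve_\infty$. This holds because ${\rm Re}\,\be(z)\leqslant\be({\rm Re}\,z)$ and ${\rm Re}\,\al(\tau+{\rm i}x)<\al(\tau)$ for such $x$. Fourier inversion gives, uniformly in $j$,
\[\sqrt m\,\QQ(N'=j)=\ve\,\phi\big(\ve(j-\EE_\QQ N')/\sqrt m\big)+o(1).\]

If $\ve_\infty=0$, then ${\rm Re}\,\Psi(x)<0$ for all $x\neq0$, since the L\'evy measure is non-lattice. Inversion against test functions with compactly supported Fourier transform, as in \cite{Stone}, gives for each $h>0$, uniformly in $x$,
\[\sqrt m\,\QQ(x\leqslant\ve N'<x+h)=h\,\phi\big((x-\ve\EE_\QQ N')/\sqrt m\big)+o(1).\]

Now $U-N'$ is an $\cF$-measurable integer. Sum against $\e^{-\ve\tau U}1\{U\geqslant0\}$, letting $h\downarrow0$ in the second case. This gives the claim, because $\ve\sum_{j\geqslant0}\e^{-\ve\tau j}=\e^{\ve\tau}/\al(\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{drift}]
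Let $I_r:=(-T-r,-T]$. By \eqref{Qarr} and the twisted service law, for small $|\kappa|$,
\begin{align*}
\log\EE_\QQ\e^{\kappa\ve N_r}&=m\int_{I_r}\big(\be(\al(\theta+\kappa))-\be(\al(\theta))\big)\dd t,\\
\log\EE_\QQ\e^{\kappa\ve M_r}&=m\int_{-m^2}^{-T}\big(\be\big(y(t)+\al(\kappa)\PP(t+S\in I_r)\big)-\be(y(t))\big)\dd t .
\end{align*}
Since $y$ is Lipschitz on $(-\infty,-T]$, these equal $\kappa mr\,(d_\pm+O(|\kappa|+\delta)+o(1))$, uniformly in $r\leqslant2\delta$.

On $\cG_T$, at most $C_0\delta n$ new customers who arrive by $-T$ have to wait. Each has two departure times, and each of these falls in $I_r$ with conditional probability at most $Cr$. So $\EE_\QQ[\e^{\kappa\ve E_r};\cG_T]\leqslant\e^{C\kappa\delta mr}$ for $\kappa\in(0,1]$.

Let $\Theta_r:=|\ve N_r-d_+mr|+|\ve M_r-d_-mr|+\ve E_r$. If $\kappa>0$ and $\delta$ are small enough in terms of $\varrho$, H\"older's inequality gives
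\[\EE_\QQ\big[\e^{4\kappa(\Theta_r-\varrho mr/2)};\cG_T\big]\leqslant C\e^{-\kappa\varrho mr}.\]
The sum of the right side over a grid of mesh about $1/m$ in $[0,2\delta]$ is bounded. As $N_r$, $M_r$ and $E_r$ are monotone, $\Theta_r$ is at most a constant plus the sum of its values at the two neighboring grid points. Hence $\EE_\QQ[\e^{2\kappa(\Xi-\ve O)};\cG_T]$ is bounded. The Cauchy--Schwarz inequality and \eqref{old} complete the proof.
\end{proof}

\end{document}
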